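# Honest Inference in Scale-Space Without Smoothness: An Exact Fourth-Root Limit for Exponential Family Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scale-space inference avoids smoothness assumptions by targeting a smoothed regression function. With several covariates, the usual target depends on the design and can show a trend in an irrelevant covariate. We determine how precisely one can infer a design-free smooth of the true surface at a fixed scale. The response follows a known one-parameter exponential family, and the regression function and design density are arbitrary measurable functions between known bounds. If the response can take at least three values, we construct uniformly valid simultaneous bands that shrink at every surface in the model. At each interior point of the model, the least possible expected length of a uniformly valid interval is an explicit constant times $n^{-1/4}$. One procedure attains this constant wherever its pilot estimates are sufficiently accurate, and stays valid elsewhere. For binary responses, no uniformly valid interval shrinks at any interior point. With two or more covariates, the same barriers apply to detecting that a covariate has an effect. We also find the optimal rates when the covariates take finitely many values.

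**Key words:** Confounding, Generalized linear models, Honest confidence bands, Overdispersion, Scale-space, SiZer.

## 1 Introduction

Chaudhuri and Marron (1999, 2000) introduced SiZer to decide which features of a smooth are real. The method tests slopes over many locations and bandwidths. Because it targets the curve seen at each resolution, it needs no bound on smoothing bias. Hannig and Marron (2006) refined its simultaneous quantile, while Li and Marron (2005) and Ganguli and Wand (2007) carried the approach to likelihood models. Park and Huh (2013) developed a quantile and root-$n$ asymptotics for local likelihood SiZer, with Bernoulli and Poisson responses as their examples. They outlined a version with several covariates and left it for future work.

That extension raises a new difficulty. With one covariate and the canonical link, the population local linear slope has the sign of a weighted covariance between the covariate and the mean. A monotone mean therefore never gives a slope of the wrong sign. With several covariates, unresolved variation in one covariate can be confounded with another, and a colored pixel may describe only the design. To make statements about the true surface, one should smooth it against a fixed measure. We ask whether inference on this smooth is possible without smoothness assumptions, and at what precision.

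Earlier results are largely negative. Robins and Ritov (1997) showed that functionals of this kind cannot be estimated uniformly consistently when neither the regression nor the design is restricted. Shah and Peters (2020) proved a related impossibility for conditional independence testing, and Barber (2020) proved one for distribution-free intervals in binary regression. Low (1997) showed that intervals for linear functionals generally cannot adapt to smoothness. Liu et al. (2020) gave tests that can refute, but not certify, the coverage of a root-$n$ interval.

There are positive results for confidence balls. In Gaussian regression with known variance, a ball valid for every mean vector can have radius of order $n^{-1/4}$ and no smaller (Li, 1989; Baraud, 2004; see also Robins and van der Vaart, 2006). Aronow and Lopatto (2026) obtained adaptive balls for binary regression without smoothness of the design, with validity over smoothness classes of regression functions.

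We add three results. All assume a known one-parameter family and known bounds on the mean and the design density.

First, we identify the families in which uniformly valid inference on the smoothed surface can be consistent. They are exactly those with at least three support points. Poisson and Bernoulli responses thus fall on opposite sides.

Second, we find the optimal expected length, including its constant, at every interior point of the model. The order is $n^{-1/4}$, although the target is a single smooth average. The constant involves an $L^{4/3}$ norm of the kernel. A band attaining it at a prescribed pixel can be simultaneous over the whole map, using only the one-sided normal quantile. With at least two covariates, the order $n^{-1/4}$ is also the limit for detecting a linear trend.

Third, we treat covariates with $N$ possible values. The optimal length leaves the root-$n$ order at $N\asymp n$ and reaches its continuous order at $N\asymp n^2$. Binary and other responses have different rates in between.

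Several ingredients are borrowed. Our point estimate is the augmented estimator of Robins et al. (1994). The Cauchy–Schwarz bound on its bias is standard, and appears as an omitted variable bound in Chernozhukov et al. (2021). Rosenbaum (2005) observed that low heterogeneity limits hidden bias, and we measure heterogeneity by the classical overdispersion score (Cox, 1983). The lower bounds use the mixing idea of Robins and Ritov (1997) and the length identity of Pratt (1961). Lee and Barber (2021) found a transition at $N\asymp n^2$ for a different problem, covering the regression function at a random point.

Section 2 defines the target and the bands, and Section 3 gives examples. Section 4 contains the theorems. Section 5 discusses their scope, and Section 6 proves the result for finitely many covariate values.

## 2 Honest SiZer

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample in which $X$ has density $f$ on $[0,1]^d$. Given $X=x$, the response has density $p_{m(x)}$ with respect to a fixed measure, where

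$$p_\mu(y)=\exp\{y\tau-b(\tau)\},\qquad \mu=b'(\tau),\qquad V(\mu)=b''(\tau).$$

Put $\eta=g(m)$ for a link $g$. We call the family *binary* if its support has two points, and *nonbinary* if it has more. We assume the following.

(A.1) The family is known and nondegenerate. The known interval $J=[\mu_-,\mu_+]$ lies in the image under $b'$ of the interior of the natural parameter space. On $J$, the link is twice continuously differentiable and $g'>0$.

(A.2) The pair $(m,f)$ belongs to the set $\mathcal P$ of all measurable pairs with $m(x)\in J$ and $f_-\le f(x)\le f_+$. The constants $0<f_-<1<f_+<\infty$ are known.

A pair is *interior* if $m$ and $f$ stay a positive distance from these bounds. Unmarked integrals are over $[0,1]^d$, and $\|\cdot\|$ is the $L^2$ norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

The targets are

$$\theta_w=\int w(u)\eta(u)\,du$$

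for bounded weights $w$. For a SiZer map, take a location $x$, bandwidths $h_1,\dots,h_d$, the window $k(u)=\prod_l K\{(u_l-x_l)/h_l\}$ with a kernel $K\ge0$, and

$$w(u)=\frac{(u_j-\bar u_j)k(u)}{\int (u_j-\bar u_j)^2k(u)\,du},\qquad \bar u_j=\frac{\int u_jk(u)\,du}{\int k(u)\,du}. \tag{1}$$

Then $\theta_w$ is the $j$th slope of the local linear smooth of $\eta$. For the Gaussian kernel it is, apart from boundary truncation, the partial derivative of the Gaussian convolution of $\eta$.

Because $k$ is a product, $\theta_w=0$ if $\eta$ does not depend on $x_j$, and $\theta_w\le0$ if $\eta$ is nonincreasing in $x_j$. A positive value therefore certifies that the true surface increases in $x_j$ somewhere in the window. We allow any map satisfying the following condition.

(A.3) The map $\mathcal W_n$ is a nonrandom set of at most $n^C$ weights, each bounded in absolute value by $C$.

This covers polynomially fine pixel grids with the Gaussian kernel and bandwidths in a compact subset of $(0,\infty)$.

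Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Closed intervals $I_w$ are *honest* if

$$\liminf_{n\to\infty}\ \inf_{(m,f)\in\mathcal P}P(\theta_w\in I_w\text{ for all }w\in\mathcal W_n)\ge1-\alpha .$$

Our lower bounds require honesty only for a single weight.

We now construct the band for a nonbinary family. Define

$$D(y,\mu)=\frac{(y-\mu)^2-V(\mu)-V'(\mu)(y-\mu)}{1+V''(\mu)/2},\qquad \sigma^2(\mu)=\frac{4V(\mu)^2}{2+V''(\mu)},$$

$$r(\mu',\mu)=\operatorname{sgn}(\mu'-\mu)\{E_{\mu'}D(Y,\mu)\}^{1/2}.$$

Lemma 1 below shows that these are well defined and that $r(\mu',\mu)$ behaves like $\mu'-\mu$. It also implies that there is a finite constant $C_0$ such that

$$\Big|g(\mu')-g(\mu)-g'(\mu)\Big\{\frac{t'}{t}(\mu'-\mu)+\Big(1-\frac{t'}{t}\Big)r(\mu',\mu)\Big\}\Big|\le C_0\,t'\,r(\mu',\mu)^2 \tag{2}$$

for all $\mu,\mu'\in J$ and $t,t'\in[f_-,f_+]$. This constant depends only on known quantities.

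Use $\lfloor n/\log n\rfloor$ observations to form measurable pilots $\hat m$ and $\hat f$, with values in $J$ and $[f_-,f_+]$. Any method is allowed, including truncated local likelihood. From the same observations, choose a function $\lambda$ with $1/\log n\le\lambda\le C$.

Let $\mathbb P_n$ denote the average over the remaining $n_1$ observations. Write $\hat\omega=wg'(\hat m)$ and $\hat D=D\{Y,\hat m(X)\}$, and put

$$\hat\theta_w=\int wg(\hat m)+\mathbb P_n\Big[\frac{\hat\omega}{\hat f}(Y-\hat m)\Big],$$

$$\hat A_w=\int\frac{\hat\omega^2}{\lambda}\Big(\frac{f_-+f_+}{f_-f_+}-\frac2{\hat f}\Big)+\mathbb P_n\Big[\frac{\hat\omega^2}{\lambda}\Big(\frac1{\hat f^2}-\frac1{f_-f_+}\Big)\Big],$$

$$\hat S=\Big(\mathbb P_n[\lambda\hat D]+z_\alpha\hat s/\sqrt{n_1}\Big)_+,\qquad \hat s^2=\mathbb P_n[\lambda^2\hat D^2].$$

The band is

$$I_w=\hat\theta_w\pm\Big[\big\{(\hat A_w)_++n^{-1/3}\big\}^{1/2}\hat S^{1/2}+C_0\|w\|_\infty|\mathbb P_n\hat D|+n^{-1/3}\Big]. \tag{3}$$

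A pixel is colored increasing or decreasing when its interval lies above or below zero. Here $\hat S$ bounds the variation in $m$ that the pilot has missed, which shows up as overdispersion. The factor $\hat A_w$ bounds the extent to which the design can turn that variation into bias.

To describe the best choice of $\lambda$ for a given pixel $w$, let

$$G(t)=\frac{(t-f_-)(f_+-t)}{f_-f_+},\qquad \lambda_w=\Big\{\frac{\hat\omega^2G(\hat f)}{\hat f^2\sigma^2(\hat m)}\Big\}^{1/3}+\frac1{\log n}. \tag{4}$$

The optimal expected length will be $\kappa_\alpha\Lambda_wn^{-1/4}$, where

$$\Lambda_w=\bigg[\int\Big\{\frac{w^4g'(m)^4G(f)^2\sigma^2(m)}{f}\Big\}^{1/3}\bigg]^{3/4},\qquad \kappa_\alpha=\int_{-\infty}^\infty\Phi(z_\alpha-v^2)\,dv. \tag{5}$$

For a standard normal $Z$, we have $\kappa_\alpha=2E(Z+z_\alpha)_+^{1/2}$. In particular, $\kappa_{0.05}\approx2.4$.

## 3 Examples

### 3.1 A trend created by the design

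Let $d=2$, and let $s(x_2)$ be a square wave with values $\pm1$. For small positive $a$ and $\gamma$, take

$$m(x)=\mu+a\,s(x_2),\qquad f(x)=1+\gamma\,s(x_2)(2x_1-1).$$

As the frequency grows, $f$ converges weakly to $1$ and $fm$ converges weakly to $\mu+a\gamma(2x_1-1)$. The expected local log-likelihood is linear in $(f,fm)$. At any fixed bandwidth, it therefore converges to the criterion for a uniform design with an increasing trend in $x_1$. Yet $m$ does not depend on $x_1$, and every target (1) with $j=1$ is zero.

### 3.2 Standard families

Suppose that $V(\mu)=v_0+v_1\mu+v_2\mu^2$ and that the link is canonical. Then $r(\mu',\mu)=\mu'-\mu$ and

$$\Lambda_w=\Big(\frac2{1+v_2}\Big)^{1/4}\bigg[\int|w|^{4/3}\Big\{\frac{G(f)}{V(m)}\Big\}^{2/3}f^{-1/3}\bigg]^{3/4}.$$

For Poisson counts, $v_2=0$ and $D(y,\mu)=(y-\mu)^2-y$. For binomial responses with $k$ trials, the leading factor is $\{2k/(k-1)\}^{1/4}$. It is finite for two trials and infinite for one.

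## 4 Asymptotic results

We first record the properties of the dispersion score.

**Lemma 1** *Suppose that (A.1) holds and the family is nonbinary. Then $2+V''>0$ on $J$, and the following hold uniformly for $\mu,\mu+t\in J$.*

(i) *$E_\mu D(Y,\mu)=0$, $E_\mu D(Y,\mu)^2=\sigma^2(\mu)$, and $\mathrm{Var}_{\mu+t}D(Y,\mu)\ge c$.*

(ii) *$c|t|\le|r(\mu+t,\mu)|\le C|t|$, and $r(\mu+t,\mu)=t+O(t^2)$.*

(iii) *For sufficiently small $|t|$, with the remainder measured in $L^2(p_\mu)$,*

$$\frac{p_{\mu+t}(y)}{p_\mu(y)}=1+t\,\frac{y-\mu}{V(\mu)}+t^2\,\frac{D(y,\mu)}{\sigma^2(\mu)}+O(|t|^3).$$

*Proof.* Let $Q$ be the numerator of $D$. Direct differentiation gives

$$\partial_\mu p_\mu=p_\mu(y-\mu)/V,\qquad \partial_\mu^2p_\mu=p_\mu Q/V^2 .$$

Differentiate the identities $E_\mu1=1$, $E_\mu Y=\mu$ and $E_\mu Y^2=\mu^2+V$ twice. This shows that $Q$ is orthogonal to $1$ and $Y$, and that

$$E_\mu Q^2=E_\mu(Y^2Q)=V^2(2+V'').$$

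A monic quadratic cannot be constant on three points. Thus $Q$ has positive variance under every member of the family. Positivity of $2+V''$ and part (i) follow, with uniformity by continuity and compactness.

Next,

$$E_{\mu+t}Q(Y,\mu)=t^2+V(\mu+t)-V(\mu)-tV'(\mu)=t^2\int_0^1(1-u)\{2+V''(\mu+ut)\}\,du .$$

Hence $r^2/t^2$ is bounded above, bounded away from zero, and equal to $1+O(|t|)$. This proves (ii).

Finally, $|\partial_\mu^3p_{\mu+t}(y)|\le C(1+|y|)^3e^{C|t||y|}p_\mu(y)$. For small $|t|$, the factor multiplying $p_\mu$ is uniformly bounded in $L^2(p_\mu)$. Since $Q/(2V^2)=D/\sigma^2$, Taylor's theorem gives (iii). ■

Theorem 1 shows that the pilots affect the length of the band but not its validity.

**Theorem 1** *Suppose that (A.1)–(A.3) hold and the family is nonbinary.*

(i) *The band (3) is honest for every choice of $\hat m$, $\hat f$ and $\lambda$ allowed in Section 2.*

(ii) *If $\lambda\equiv1$, then uniformly over $\mathcal P$,*

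$$E\max_{w\in\mathcal W_n}|I_w|\le C\big\{(E\|\hat m-m\|^2)^{1/2}+n^{-1/4}\big\}.$$

(iii) *Fix $w$ and take $\lambda=\lambda_w$. At every pair in $\mathcal P$ for which*

$$E\|\hat m-m\|^2=o(n^{-1/2}),\qquad E\|\hat f-f\|=o(1/\log n), \tag{6}$$

*we have $\limsup_n n^{1/4}E|I_w|\le\kappa_\alpha\Lambda_w$.*

*Proof.* Let $\tilde E$ denote expectation given the pilot sample, and write $r=r(m,\hat m)$. By the definition of $r$,

$$\tilde E\hat D=\int r^2f,\qquad S:=\tilde E(\lambda\hat D)=\int\lambda r^2f .$$

Apply (2) with $(\mu',\mu,t',t)=(m,\hat m,f,\hat f)$ and integrate against $w$. This gives

$$\Big|\theta_w-\tilde E\hat\theta_w-\int\hat\omega(1-f/\hat f)\,r\Big|\le C_0\|w\|_\infty\tilde E\hat D. \tag{7}$$

Since $(f-f_-)(f_+-f)\ge0$, we have $1/f\le(f_-+f_+-f)/(f_-f_+)$. Consequently,

$$\int\frac{\hat\omega^2}{\lambda}\frac{(1-f/\hat f)^2}{f}=\int\frac{\hat\omega^2}{\lambda}\Big(\frac1f-\frac2{\hat f}+\frac f{\hat f^2}\Big)\le\tilde E\hat A_w .$$

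The Cauchy–Schwarz inequality and (7) now yield, for every $w$,

$$|\theta_w-\tilde E\hat\theta_w|\le(S\,\tilde E\hat A_w)^{1/2}+C_0\|w\|_\infty\tilde E\hat D. \tag{8}$$

Each unknown on the right is the mean of an observable variable.

To prove (i), let $\mathcal E$ be the event that $\mathbb P_n\hat D$, $\hat s^2$, and all $\hat\theta_w$ and $\hat A_w$ lie within $n^{-2/5}$ of their conditional means. The summands in these averages are bounded by $C(1+Y^4)\log n$, and all moments of $Y$ are uniformly bounded. By the Rosenthal and Markov inequalities, each deviation has probability at most $C_q(\log n)^qn^{-q/10}$ for every $q\ge2$. A union bound and (A.3) give $P(\mathcal E)\to1$, uniformly over $\mathcal P$ and the pilots.

By Lemma 1(i), the conditional variance $s^2$ of $\lambda\hat D$ is at least $c/\log^2n$. Its third absolute moment is bounded. On $\mathcal E$, we have $\hat s\ge\{1-o(1)\}s$. The Berry–Esseen theorem therefore gives, uniformly,

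$$P(S\le\hat S)\ge1-\alpha-o(1).$$

On $\mathcal E\cap\{S\le\hat S\}$, inequality (8) places every $\theta_w$ in $I_w$ once $n$ is large. This proves (i).

For (ii), the choice $\lambda\equiv1$ makes all $\hat A_w$ bounded. By Lemma 1(ii),

$$E\hat S+E|\mathbb P_n\hat D|\le C\big(E\|\hat m-m\|^2+n^{-1/2}\big). \tag{9}$$

Since $\|\hat m-m\|$ is bounded, Jensen's inequality proves (ii). Note that (9) holds for every admissible $\lambda$.

For (iii), write $\Lambda=\Lambda_w$. Let $L$ be the integrand in the definition of $\Lambda$, so that $\int L=\Lambda^{4/3}$, and let $\hat L$ be its value at the pilots. Then

$$\tilde E\hat A_w=\int\frac{\hat\omega^2}{\lambda_w}\Big\{\frac{G(\hat f)}{\hat f}+O(|\hat f-f|)\Big\}\le\int\hat L+C\log n\,\|\hat f-f\|.$$

The integrand $\hat L$ is a bounded, uniformly continuous function of $(w,\hat m,\hat f)$. The conditional standard deviation of $\hat A_w$ is $O(n^{-1/2}\log n)$. Thus (6) implies

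$$E(\hat A_w-\Lambda^{4/3})_+\to0. \tag{10}$$

The same continuity argument, with Lemma 1(i) and (4), shows that $\tilde E(\lambda_w^2\hat D^2)\to\int L$ in probability. Also $\sqrt n\,ES\to0$ by (6). The conditional Lyapunov central limit theorem gives

$$\sqrt n\,\hat S\ \Rightarrow\ \Lambda^{2/3}(Z+z_\alpha)_+ .$$

This also holds when $\Lambda=0$, by Chebyshev's inequality. By (9), the left side has bounded expectation, so its square root is uniformly integrable. Using (10) and Cauchy–Schwarz, we obtain

$$n^{1/4}E\Big[\big\{(\hat A_w)_++n^{-1/3}\big\}^{1/2}\hat S^{1/2}\Big]\le\Lambda^{2/3}E(\sqrt n\,\hat S)^{1/2}+o(1)\ \to\ \kappa_\alpha\Lambda/2 .$$

The other terms in the half-width have expectation $o(n^{-1/4})$. ■

**Remark.** A histogram pilot is consistent in $L^2$ at every pair in $\mathcal P$, so by (ii) the band then shrinks at every measurable surface. Condition (6) holds for suitable piecewise polynomial pilots when $m$ has Hölder smoothness above $d/2$ and $f$ has any positive Hölder smoothness. See Györfi et al. (2002, Chapters 4 and 11) for the regression estimates.

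The lower bounds rest on the fact that an unrestricted surface can imitate an unobserved covariate. A *latent model* is a measurable pair $m(x,u)$, $f(x,u)$ on $[0,1]^d\times[0,1]$. We require that $m$ take values in $J$, that $f$ take values in a compact subset of $(f_-,f_+)$, and that $\iint f=1$. Its observed density and target are

$$\bar p(x,y)=\int_0^1f(x,u)\,p_{m(x,u)}(y)\,du,\qquad \bar\theta=\iint w(x)\,g\{m(x,u)\}\,du\,dx .$$

**Lemma 2** *Fix $n$ and a latent model, with observed law $\bar P$.*

(i) *If a closed interval $I$ covers $\theta_w$ with probability at least $1-\alpha'$ throughout $\mathcal P$, then $\bar P^n(\bar\theta\in I)\ge1-\alpha'$.*

(ii) *Suppose that $d\ge2$ and $m(x,u)$ is free of $x_1$. If a test has level $\alpha'$ over all pairs in $\mathcal P$ with $m$ free of $x_1$, then it rejects with probability at most $\alpha'$ under $\bar P^n$.*

*Proof.* Divide the cube into $k$ equal slabs according to $x_d$. Let $U(x)$ be constant on each slab, with independent uniform values on $[0,1]$. Put

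$$m_k(x)=m\{x,U(x)\},\qquad \tilde f_k(x)=f\{x,U(x)\}.$$

Both $\int\tilde f_k$ and $\int wg(m_k)$ are sums of $k$ independent terms bounded by $C/k$. As $k\to\infty$, they converge in probability to $1$ and $\bar\theta$, respectively.

Let $f_k=\tilde f_k/\int\tilde f_k$ if this function obeys the bounds in (A.2), and let $f_k=1$ otherwise. Then $(m_k,f_k)\in\mathcal P$ and $E\|f_k-\tilde f_k\|_\infty\to0$.

If points $x^{(1)},\dots,x^{(n)}$ lie in distinct slabs, independence gives

$$E\prod_{i=1}^n\tilde f_k(x^{(i)})\,p_{m_k(x^{(i)})}(y_i)=\prod_{i=1}^n\bar p(x^{(i)},y_i).$$

Each side assigns mass at most $f_+^nn^2/k$ to the remaining configurations. Hence the law of the sample under $(m_k,f_k)$, averaged over $U$, converges to $\bar P^n$ in total variation.

It follows that $\bar P^n\{\operatorname{dist}(\bar\theta,I)\le\epsilon\}\ge1-\alpha'$ for every $\epsilon>0$. Letting $\epsilon\to0$ proves (i). In the setting of (ii), each $m_k$ is free of $x_1$, and the same convergence proves the claim. ■

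Theorem 2 shows that no honest interval improves on Theorem 1, even at a single pair chosen in advance.

**Theorem 2** *Suppose that (A.1) and (A.2) hold, and fix a bounded $w$ with $\int|w|>0$. Let $I_n$ be any honest sequence of intervals for $\theta_w$. At every interior pair, the following hold.*

(i) *If the family is nonbinary, then $\liminf_n n^{1/4}E|I_n|\ge\kappa_\alpha\Lambda_w$.*

(ii) *If the family is binary, then $\liminf_nE|I_n|>0$.*

*Proof.* Denote the pair by $(m_0,f_0)$, its law by $P_0$ and its density by $p_0$. Put $\omega=wg'(m_0)$. For $0<\epsilon<1$, define

$$f(x,u)=\begin{cases}\epsilon f_0(x)+(1-\epsilon)f_+,&u\le\{f_0(x)-f_-\}/(f_+-f_-),\\ \epsilon f_0(x)+(1-\epsilon)f_-,&\text{otherwise,}\end{cases}$$

and let $\zeta=f_0/f-1$. Then $\int_0^1f\,du=f_0$, and

$$\int_0^1\zeta\,\frac f{f_0}\,du=0,\qquad \int_0^1\zeta^2\frac f{f_0}\,du=\int_0^1\zeta\,du=:G_\epsilon(x). \tag{11}$$

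The function $G_\epsilon$ is bounded away from zero, and it converges uniformly to $G(f_0)$ as $\epsilon\to0$.

For (i), let $\Lambda_\epsilon$ be given by (5) with $G_\epsilon$ in place of $G(f_0)$. Set

$$a=\operatorname{sgn}(\omega)\Big\{\frac{|\omega|\,\sigma^2(m_0)}{f_0\,G_\epsilon\,\Lambda_\epsilon}\Big\}^{1/3}.$$

This function is bounded, and substitution gives

$$\int\omega\,a\,G_\epsilon=\Lambda_\epsilon,\qquad \int\frac{f_0\,a^4G_\epsilon^2}{\sigma^2(m_0)}=1. \tag{12}$$

Fix $v_0>0$. For $|v|\le v_0$ and large $n$, consider the latent model with density $f(x,u)$ and mean

$$m(x,u)=m_0(x)+n^{-1/4}v\,a(x)\zeta(x,u).$$

By (11) and (12), its target $\bar\theta_{n,v}$ satisfies, uniformly in $|v|\le v_0$,

$$\partial_v\bar\theta_{n,v}=n^{-1/4}\{\Lambda_\epsilon+o(1)\}. \tag{13}$$

Now apply Lemma 1(iii) to its observed density. The linear term vanishes by (11), leaving

$$\frac{\bar p_{n,v}}{p_0}=1+n^{-1/2}v^2a^2G_\epsilon\frac{D(y,m_0)}{\sigma^2(m_0)}+O(n^{-3/4})\quad\text{in }L^2(P_0).$$

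By Lemma 1(i) and (12), the coefficient of $n^{-1/2}$ has mean zero and variance $v^4$. The sample log-likelihood ratio therefore converges under $P_0^n$ to $N(-v^4/2,v^4)$ (van der Vaart, 1998, Lemma 25.14).

By Lemma 2(i), the event $\{\bar\theta_{n,v}\in I_n\}$ has probability at least $1-\alpha-o(1)$ under the latent model. The Neyman–Pearson lemma then gives

$$\liminf_nP_0^n(\bar\theta_{n,v}\in I_n)\ge\Phi(z_\alpha-v^2).$$

By (13), the map $v\mapsto\bar\theta_{n,v}$ is increasing for large $n$. Hence

$$E|I_n|\ge\int_{-v_0}^{v_0}P_0^n(\bar\theta_{n,v}\in I_n)\,\partial_v\bar\theta_{n,v}\,dv .$$

Multiply by $n^{1/4}$ and apply Fatou's lemma. Letting $v_0\to\infty$ and then $\epsilon\to0$ proves (i).

For (ii), take $\epsilon=1/2$ and $m(x,u)=m_0+v\operatorname{sgn}(w)\zeta$, with $|v|$ small and independent of $n$. In a binary family, $p_\mu(y)$ is affine in $\mu$. Thus (11) gives $\bar p=p_0$ exactly.

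The target has derivative $\int|\omega|G_\epsilon>0$ at $v=0$, so its values fill a fixed interval of positive length. By Lemma 2(i), each point of that interval belongs to $I_n$ with $P_0^n$-probability at least $1-\alpha-o(1)$. Integration proves (ii). ■

The nonrandom pilots $\hat m=m_0$ and $\hat f=f_0$ satisfy (6) at $(m_0,f_0)$. Theorems 1 and 2 therefore have the following consequence.

**Corollary 1** *Under the conditions of Theorem 2, let the family be nonbinary. At every interior pair, the minimum of $\liminf_n n^{1/4}E|I_n|$ over all honest sequences is $\kappa_\alpha\Lambda_w$. The interval (3) with $\lambda=\lambda_w$ satisfies $n^{1/4}E|I_w|\to\kappa_\alpha\Lambda_w$ at every interior pair where (6) holds.*

One might hope that detecting an effect is easier than bounding it. With several covariates, it is not.

**Theorem 3** *Suppose that (A.1) and (A.2) hold, $d\ge2$, and $\mu_-<\mu<\mu_+$. Let $P_\delta$ have $f\equiv1$ and $m(x)=\mu+\delta(2x_1-1)$. There are $\delta_0,C>0$ with the following property for all $n$ and $|\delta|\le\delta_0$. If a test has level $\alpha$ over all pairs in $\mathcal P$ with $m$ free of $x_1$, then its power at $P_\delta$ is at most $\alpha+C\sqrt n\,\delta^2$. If the family is binary, its power is at most $\alpha$.*

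*Proof.* Fix $0<\gamma<\min(1-f_-,f_+-1)$ and put $s(u)=\operatorname{sgn}(2u-1)$. For small $|\delta|$, consider the latent model

$$m(x,u)=\mu+\delta s(u)/\gamma,\qquad f(x,u)=1+\gamma s(u)(2x_1-1).$$

By Lemma 2(ii), the test rejects with probability at most $\alpha$ under $\bar P^n$.

Under $\bar P$, the covariates are uniform and the conditional mean is $\mu+\delta(2x_1-1)$. In the binary case, this gives $\bar P=P_\delta$. Otherwise, expand about that conditional mean using Lemma 1(iii). The linear term vanishes, so $\chi^2(\bar P,P_\delta)\le C\delta^4$. The total variation distance between the two sample laws is then at most $(Cn\delta^4)^{1/2}$. ■

The order $n^{-1/4}$ in Theorem 3 is attained. Take $w=2x_1-1$ and $\lambda\equiv1$, and reject when $0\notin I_w$. This test has asymptotic level $\alpha$ uniformly over the null hypothesis. If $E\|\hat m-m\|^2=O(n^{-1/2})$ under the alternatives, then (8) and Theorem 1(ii) give $|\hat\theta_w-\theta_w|+|I_w|=O_P(n^{-1/4})$. Since $|\theta_w|\ge c|\delta|$, the power tends to one when $n^{1/4}|\delta|\to\infty$.

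Finally, these limits do not depend on infinitely fine oscillation. Replace Lebesgue measure throughout by the uniform distribution on $N=N_n$ covariate values. Put

$$M=\min\{n,\max(1,n^2/N)\},\qquad \ell_n=\begin{cases}(nM)^{-1/4},&\text{for a nonbinary family,}\\ M^{-1/2},&\text{for a binary family.}\end{cases}$$

**Theorem 4** *Suppose that (A.1) and (A.2) hold on these $N$ points, and that $\|w\|_\infty\le C$ and $\int|w|\ge c$.*

(i) *For any pilots, there is an interval with coverage at least $1-\alpha$ throughout $\mathcal P$. Its expected length is $O(\ell_n)$ wherever $E\|\hat m-m\|^2+E\|\hat f-f\|^2=O(n^{-1/2})$.*

(ii) *Every honest sequence satisfies $\liminf_n\ell_n^{-1}E|I_n|>0$ along any sequence of pairs that stay a fixed distance from the bounds in (A.2).*

The proof is in Section 6. The optimal orders of length are as follows.

| Response | $N\le n$ | $n\le N\le n^2$ | $N\ge n^2$ |
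|---|---|---|---|
| Nonbinary | $n^{-1/2}$ | $N^{1/4}n^{-3/4}$ | $n^{-1/4}$ |
| Binary | $n^{-1/2}$ | $N^{1/2}n^{-1}$ | $1$ |

For $n=1000$, three covariates recorded at 100 levels each already give $N=n^2$.

## 5 Discussion

Local likelihood methods use the variance function to gain efficiency. Here it is what makes honest inference possible. Structure too fine to resolve still leaves a trace as overdispersion, and this limits the confounding it can cause. Overdispersion can be bounded to order $n^{-1/2}$, and the resulting bias is of the order of its square root. A mixture of Bernoulli laws is again Bernoulli, so binary data leave no such trace.

The proof of Theorem 1(i) needs only three properties of the response. These are $\mathrm{Var}(Y\mid X)\ge V\{m(X)\}$, uniformly bounded conditional moments of all orders, and a positive lower bound on the conditional variance of $\hat D$. Under these conditions the band stays valid for overdispersed responses, although it need not shrink. Some lower bound on the design density is necessary for the rate $n^{-1/4}$, since $\Lambda_w\to\infty$ as $f_-\to0$.

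Our exact constant concerns one prescribed pixel at a fixed scale. We have not found the best constant for the width of a whole map, or treated bandwidths tending to zero. We have also not determined the best length attainable uniformly over surfaces too rough for (6).

## 6 Appendix

In this section we prove Theorem 4. Integrals and norms refer to the uniform distribution on $N$ points.

*Upper bound.* Use $\hat\theta_w$ from Section 2. Its conditional variance is at most $C/n$. Taylor's theorem gives

$$|\theta_w-\tilde E\hat\theta_w|\le C\|\hat f-f\|\,\|\hat m-m\|+C\|\hat m-m\|^2. \tag{14}$$

We construct upper confidence bounds for the two squared norms.

Let $(T,\phi,\hat\phi)$ be either $(1,f,\hat f)$ or $(Y,fm,\hat f\hat m)$. For each observation outside the pilot sample, define the function

$$e_i(x)=NT_i1\{X_i=x\}-\hat\phi(x).$$

Its conditional mean is $\phi-\hat\phi$. For any function $\psi$,

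$$\mathrm{Var}\langle e_i,\psi\rangle\le E\{T^2\psi(X)^2\}\le C\|\psi\|^2.$$

Thus the covariance operator of $e_i$ has norm at most $C$ and squared Hilbert–Schmidt norm at most $CN$.

Let $H$ be the average of $\langle e_i,e_j\rangle$ over $i\ne j$, and put $\Delta=\|\phi-\hat\phi\|$. Then $\tilde EH=\Delta^2$, and the Hoeffding decomposition gives

$$\tilde E(H-\Delta^2)^2\le C(\Delta^2/n+N/n^2).$$

By Chebyshev's inequality and $\Delta/\sqrt n\le\epsilon\Delta^2+1/(4\epsilon n)$, we can choose $C$ so that

$$\Delta^2\le R_\phi:=\min\{C,\ 2|H|+C\sqrt N/n\}$$

with probability at least $1-\alpha/3$. Under the stated pilot rates, $ER_\phi=O(M^{-1/2})$.

In the binary case, put $R_m=C(R_f+R_{fm})$. The identity $f(m-\hat m)=(fm-\hat f\hat m)+\hat m(\hat f-f)$ shows that $\|\hat m-m\|^2\le R_m$ whenever both preceding bounds hold. Under the pilot rates, $ER_m=O(M^{-1/2})$.

In the nonbinary case, put $R_m=C(|\mathbb P_n\hat D|+n^{-1/2})$. Lemma 1(ii) and Chebyshev's inequality give $\|\hat m-m\|^2\le R_m$ with probability at least $1-\alpha/3$. Under the pilot rates, $ER_m=O(n^{-1/2})$.

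In either case, (14) shows that for large enough $C$ the interval

$$\hat\theta_w\pm C\{n^{-1/2}+(R_fR_m)^{1/2}+R_m\}$$

has coverage at least $1-\alpha$. By Cauchy–Schwarz, its expected length is $O(\ell_n)$ under the pilot rates.

*Lower bound.* Denote the given pair by $(m_0,f_0)$ and its density by $p_0$. It suffices to find a prior on $\mathcal P$ with two properties. Its averaged sample law must be within $(1-2\alpha)/2$ of $P_0^n$ in total variation. Its target must differ from the target at $P_0$ by at least $c\ell_n$, with prior probability tending to one. Honesty then gives

$$P_0^n(|I_n|\ge c\ell_n)\ge(1-2\alpha)/2-o(1).$$

If $N<n$, then $\ell_n=n^{-1/2}$. The single pair with $f=f_0$ and $m=m_0+cn^{-1/2}\operatorname{sgn}(w)$ suffices for small $c$.

Suppose that $N\ge n$. The conditions on $w$ provide at least $cN$ disjoint pairs of points on which $w$ has one fixed sign and $|w|\ge c$. For each pair, independently draw $\xi_j\in\{-1,0,1\}$ with

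$$P(\xi_j=1)=P(\xi_j=-1)=\pi/2 .$$

Let $\xi(x)$ equal $\xi_j$ at one point of the pair and $-\xi_j$ at the other. Let it vanish at all remaining points. Define

$$f=f_0+\gamma\xi,\qquad m=m_0+a\xi/f,$$

where $\gamma>0$ is a small constant. Take $\pi=\pi_0M^{-1/2}$. Take $a=a_0$ in the binary case and $a=a_0(M/n)^{1/4}$ otherwise. For small $a_0$, every resulting pair $(m,f)$ belongs to $\mathcal P$.

At each paired point,

$$Eg(m)-g(m_0)=-g'(m_0)\frac{\pi a\gamma}{f_0^2-\gamma^2}+O(\pi a^2).$$

For small $a_0$, the prior mean of the target therefore moves by at least $c\pi a$, and $\pi a=\pi_0a_0\ell_n$. The prior variance of the target is at most $C\pi a^2/N$. This is $o(\pi^2a^2)$ because $\pi N\ge\pi_0\sqrt n$, which gives the required separation.

To bound total variation, we use the second moment method (Ingster and Suslina, 2003). Let $p_\xi$ be the density of one observation, and let $\xi'$ be an independent copy of $\xi$. Define

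$$Z_j=\int_{\text{pair }j}\frac{(p_\xi-p_0)(p_{\xi'}-p_0)}{p_0},$$

where the integral includes the response. The $Z_j$ are independent and bounded in absolute value by $C/N$. Each vanishes unless both $\xi_j$ and $\xi_j'$ are nonzero, so $EZ_j^2\le C\pi^2/N^2$.

Moreover, $Ef=f_0$ and $E\{f(m-m_0)\}=0$. In the binary case, these identities give $Ep_\xi=p_0$ and hence $EZ_j=0$. In the nonbinary case, Lemma 1(iii) gives

$$EZ_j=\int_{\text{pair }j}\frac{(Ep_\xi-p_0)^2}{p_0}\le\frac{C\pi^2a^4}{N}.$$

Since $n|Z_j|\le C$, the chi-squared divergence of the averaged sample law from $P_0^n$ satisfies

$$1+\chi^2=E\Big(1+\sum_jZ_j\Big)^n\le\prod_jEe^{nZ_j}\le\exp\Big(n\sum_jEZ_j+\frac{Cn^2\pi^2}{N}\Big)\le e^{C\pi_0^2}.$$

The first inequality uses $1+\sum_jZ_j=\int p_\xi p_{\xi'}/p_0\ge0$. The last uses $M\ge n^2/N$ and, in the nonbinary case, $n\pi^2a^4=\pi_0^2a_0^4$. Choosing $\pi_0$ small completes the proof. ■
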